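# More Data, Smaller Gains? Diminishing Returns in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Each new training example is commonly expected to help, and to help less than the previous one. In other words, the learning curve should be non-increasing and convex. Empirical risk minimization fails even the first requirement for the hinge, absolute and squared losses. In this paper, we determine the cost of guaranteeing both in stochastic convex optimization. For every convex Lipschitz loss on the $d$-dimensional unit ball, we construct a proper learner whose expected risk is exactly convex in the sample size $n$ under every distribution, with excess risk $O(\sqrt{d/n})$. This rate is optimal up to a constant. For non-convex Lipschitz losses, the same guarantee requires exponentially many examples. The proof shows that a linearized multiplicative-weights rule tracks a Gaussian free energy, with an error that is a small fraction of the next decrement of that free energy.

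## 1 Introduction

A learning curve records expected risk against the number of training examples. Its slope is the marginal benefit of one example. Decisions about when to stop collecting data, and some model-selection procedures [8], assume that this benefit diminishes.

Generalization bounds do not justify this assumption, since a curve can oscillate below a convex upper bound. Viering, Mey and Loog posed the monotonicity of learning as an open problem [2]. They showed that empirical risk minimization for linear models can get worse at arbitrarily large sample sizes under standard convex losses, and asked whether other training procedures can avoid this [3].

For the zero-one loss, Pestov [4] and Bousquet et al. [5] constructed monotone learners. These learners improve only at widely spaced sample sizes, so their curves are staircases and do not have diminishing returns. Sellke and Yin [7] proved diminishing returns for maximum likelihood in well-specified Gaussian and Gamma models. This leaves open the second-order form of the question, for the losses where it arose. Can every convex Lipschitz loss be learned with diminishing returns under every distribution, and at what rate?

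The difficulty is that the requirement is exact. The risk may be almost constant in the parameter, or may vary only on an exponentially small set. Its decrements are then smaller than any additive error bound, so every error must be controlled relative to the decrement itself. Our contributions are the following:

- We construct a proper learner with a convex learning curve for every convex Lipschitz loss and every distribution. Its excess risk is $O(\sqrt{d/n})$, and the marginal benefit of an example is $O(\sqrt d\,n^{-3/2})$.
- We show that this rate is optimal, although the dimension-free rate $O(1/\sqrt n)$ is available when the shape of the curve is unconstrained [10].
- We show that convexity of the loss is essential. Without it, diminishing returns require $\Omega(2^d)$ examples.
- We show that finite differences of all orders can be made to alternate in sign, at the slower rate $O(\sqrt d\,n^{-1/4})$.

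## 2 A Bird's-Eye View of the Problem

**Stochastic convex optimization.** Let $\mathcal X$ be the closed Euclidean unit ball in $\mathbb R^d$. The loss $\ell(x,z)$ is measurable in the example $z$, and convex and 1-Lipschitz in $x\in\mathcal X$. For a distribution $P$ with $\mathbb E|\ell(0,z)|<\infty$, let
$$F(x)=\mathbb E_{z\sim P}\,\ell(x,z),\qquad F^*=\min_{\mathcal X}F .$$
After rescaling, this covers norm-constrained linear prediction on bounded data with the hinge, logistic, absolute and squared losses.

**Diminishing returns.** A learner is a sequence of randomized maps $\mathcal A_n$, $n\ge0$, from $n$ examples to $\mathcal X$. Its learning curve on i.i.d. data is $R_n=\mathbb E F(\mathcal A_n)$. It has *diminishing returns* if, for every $P$ and every $n\ge0$,
$$R_n-R_{n+1}\ \ge\ R_{n+1}-R_{n+2}\ \ge\ 0 .$$

**Free energy.** Let $M=2^p$ be the smallest power of two that is at least $\kappa d$, where $\kappa\ge8$ is a sufficiently large absolute constant. Let $\gamma=N(0,I/M)$, and let $\pi$ be $\gamma$ conditioned on $\mathcal X$. Write $\nu(g)$ for $\int g\,d\nu$. For $\beta>0$, define
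$$\varphi(\beta)=-\frac1\beta\ln\pi(e^{-\beta F}),\qquad \Delta(\beta)=\varphi(\beta)-\varphi(2\beta).$$
The function $\varphi$ decreases from $\pi(F)$ to $F^*$ and serves as an ideal learning curve.

**Linearized weights.** Fix $0<\eta\le1/4$. Given examples $z_1,z_2,\dots$, put $\ell_t=\ell(\cdot,z_t)$ and
$$\nu_0=\pi,\qquad \nu_{t+1}(dx)=\Big(1-\eta\big[\ell_{t+1}(x)-\nu_t(\ell_{t+1})\big]\Big)\nu_t(dx). \tag{1}$$
The factor lies in $[1/2,3/2]$ and has mean one, so each $\nu_t$ is a probability measure. The rule $\mathrm{Avg}(\beta,m)$ sets $\eta=\beta/m$, picks $t$ uniformly from $\{0,\dots,m-1\}$, and outputs a draw from $\nu_t$. We denote its expected risk by $\rho(\beta,m)$.

## 3 Theory

We first show that the decrements of the free energy essentially cannot grow faster than $\beta$ (Theorem 1). We then show that linearized weights track the free energy with a relative error (Theorem 2). Combining these gives a learner with diminishing returns (Theorem 3). Two lower bounds show that its rate is optimal (Theorem 4) and that convexity of the loss is needed (Theorem 5). Finally, we treat differences of higher order (Theorem 6). Throughout, $C,C_0,C_1,C_2$ are absolute constants.

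**Theorem 1** *(Decrements of the Free Energy).* For every $P$ and every $\beta>0$ (proof in Appendix C.2),
$$0\le\Delta(2\beta)\le2\,(1+1/M)\,\Delta(\beta).$$

A convex function would satisfy this with the factor 2. Conditioning the Gaussian on the ball costs only the factor $1+1/M$, however small $\Delta(\beta)$ is.

**Theorem 2** *(Relative Tracking).* If $m\ge\max\{4\beta,\ \beta^2/M\}$, then for every $P$ (proof in Appendix C.3),
$$0\ \le\ \rho(\beta,m)-\varphi(\beta)\ \le\ \min\left\{\frac{5\beta}{m},\ \ C_1\Big(\frac{\beta^2}{Mm}+\frac1{\sqrt m}\Big)\Delta(\beta)\right\}.$$

The first upper bound is of the usual additive kind. The second is the central estimate of the paper. It shows that sampling noise changes each decrement by only a small fraction of its size.

**Theorem 3** *(Diminishing Returns at the Optimal Rate).* For every $d$ and every convex 1-Lipschitz loss, the learner in Appendix A has diminishing returns. For every $P$ and every $n\ge1$ (proof in Appendix C.4),
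$$R_n-F^*\le C\sqrt{\frac dn},\qquad 0\le R_n-R_{n+1}\le\frac{C\sqrt d}{n^{3/2}} .$$

The learner interpolates randomly between rules with $\beta=2^k$. Following $\varphi$ throughout would lose a logarithmic factor. We remove it by estimating $\varphi(\beta)-F^*$ on independent data and favoring late iterates of (1) when this estimate is large.

**Theorem 4** *(Necessity of the Dimension).* For every $d\ge200$ there is a convex 1-Lipschitz loss with the following property. If $n\ge1$ and a learner satisfies $R_n\le R_1$ for every $P$, then for some $P$ (proof in Appendix C.5),
$$R_n-F^*\ge\frac1{300}\min\Big\{1,\sqrt{d/n}\Big\}.$$

For $d<200$, the classical $\Omega(1/\sqrt n)$ lower bound has the same order. Thus the minimax excess risk under diminishing returns is $\Theta(\min\{1,\sqrt{d/n}\})$. Theorem 4 uses only monotonicity, so convexity of the curve costs no more than a further constant factor.

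**Theorem 5** *(Exponential Cost for Non-convex Losses).* For every $d$ there is a non-convex 1-Lipschitz loss on $\mathcal X$ such that every learner with diminishing returns satisfies, for all $n\ge1$ (proof in Appendix C.6),
$$\sup_P\,(R_n-F^*)\ge\frac14-\frac{n}{2^{d+1}} .$$

Empirical risk minimization learns this loss at the rate $O(\sqrt{d/n})$, by (4) below. The exponential cost therefore comes entirely from the shape constraint.

**Theorem 6** *(Diminishing Returns of All Orders).* For every convex 1-Lipschitz loss there is a learner with $R_n-F^*\le C\sqrt d\,n^{-1/4}$ for $n\ge1$ whose curve is completely monotone. That is, for every $P$, $n\ge0$ and $k\ge1$ (proof in Appendix C.7),
$$\sum_{j=0}^k(-1)^j\binom kj R_{n+j}\ \ge\ 0 .$$

This is the property obtained in [7] for well-specified models. Here it holds with no model assumption.

## 4 Related Work

**Shape of learning curves.** Devroye, Györfi and Lugosi [1] asked whether a universally consistent classifier can be monotone. Pestov [4] constructed one, and Bousquet et al. [5] gave a black-box transformation for multiclass classification. We share two ideas with [5]: using geometrically growing sample sizes, and keeping a deliberate handicap that pays for later errors. Mhammedi [6] obtained relaxed forms of monotonicity for bounded losses. The closest second-order result is that of Sellke and Yin [7], which rests on explicit risk formulas. Barzilai, Shamir and Zamani [9] study convexity in the iteration count for deterministic gradient descent.

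**Multiplicative weights and Gaussian convexity.** Update (1) is the Prod rule of Cesa-Bianchi, Mansour and Stoltz [14], applied to excess losses as in [15]. When $F$ is constant, it is a linear-tilt localization process in the sense of Chen and Eldan [16]. Gopi, Lee and Liu [17] used Gaussian-regularized Gibbs measures for private convex optimization. Convexity of the free energy under an unconditioned Gaussian is due to W.-K. Chen [11]; we recall a short derivation from the variational formula of [12, 13]. Using late iterates to remove a logarithm is the suffix averaging of [18]. Our additions are the relative estimates of Theorems 1 and 2 and their use to obtain an exactly convex curve.

## Conclusion

Every convex Lipschitz loss on the Euclidean ball can be learned with diminishing returns under every distribution, and the optimal rate is $\Theta(\min\{1,\sqrt{d/n}\})$. The guarantee costs a factor $d$ in sample size for convex losses, and an exponential factor for non-convex ones.

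## A Details of the Learner

Let $C_1$ be the constant in Theorem 2 and $C_2$ the constant in (4). Fix an integer $A\ge10$ with $\sqrt A\ge\max\{400C_1,\,2C_2\}$, and put
$$m_k=A\max\{2^k,\ 4^k/M\}.$$

**Stages.** The learner is assembled from the following rules.

- *Stage 0* outputs a draw from $\pi$.
- *Stage 1* makes one update (1) with $\eta=1/16$ and outputs a draw from $\nu_1$.
- *Stage $k$, for $2\le k\le p$,* is $\mathrm{Avg}(2^k,m_k)$.
- *Stage $k$, for $k>p$,* sets $\beta=2^k$, $m=m_k$ and $w=M/\beta$. From the empirical risk $\hat F$ of $m$ examples it computes
$$\hat e=-\tfrac1\beta\ln\pi(e^{-\beta\hat F})-\min_{\mathcal X}\hat F\ \ge0,\qquad \hat q=\min\{1,\ 200w/\hat e\},$$
with $\hat q=1$ if $\hat e=0$. It then runs (1) with $\eta=\beta/m$ on $2m$ fresh examples. With probability $\hat q$ it picks $t$ uniformly from $\{0,\dots,m-1\}$, and otherwise uniformly from $\{m,\dots,2m-1\}$. It outputs a draw from $\nu_t$.

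Stage $k\ge2$ uses at most $3m_k$ examples.

**Schedule.** Define
$$\theta_1=0,\qquad \theta_k=C_1\Big(\frac{2^{k-p}}A+\frac{2^{-k/2}}{\sqrt A}\Big)\quad(2\le k\le p),\qquad \theta_k=\frac1{20}\quad(k>p).$$
The choice of $A$ gives $\sum_{k\le p}\theta_k\le1/100$. For $k\ge1$ let $\alpha_k=\theta_k+3\theta_{k+1}\le1/5$. Put
$$\lambda_0=32e^8,\qquad \lambda_k=2\Big(1+\frac1M\Big)\frac{1+\alpha_{k+1}}{1-\alpha_k}\le4\quad(k\ge1).$$
Define real block lengths and endpoints by
$$L_0=3m_2,\qquad L_{k+1}=L_k\max\Big\{\lambda_k,\frac{m_{k+3}}{m_{k+2}}\Big\},\qquad N_k=\sum_{j<k}L_j .$$

**Output.** Given $n$ examples, find $k$ with $N_k\le n<N_{k+1}$. Run stage $k+1$ with probability $(n-N_k)/L_k$, and stage $k$ otherwise. The schedule does not depend on $P$.

## B Limitations

The learner is randomized, and its guarantees are in expectation. It uses exact integration and sampling for log-concave measures, and we make no claim about running time. The constants are large and have not been optimized. We treat Euclidean balls and do not address general convex domains. The rate in Theorem 3 is optimal, but we do not know whether the rate in Theorem 6 is.

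## C Proofs

### C.1 Tools

For the upper bounds, we subtract $\ell(0,z)$ from the loss. This leaves the learner and all risk differences unchanged, and gives $|\ell|\le1$. We also assume that $F$ is non-constant, since the claims are otherwise immediate.

Call a probability measure on $\mathcal X$ *regular* if its density with respect to $\pi$ is positive and log-concave. The factor in (1) is positive and concave, so every $\nu_t$ is regular. We use four standard results.

1. *Concentration* [19]. If $\nu$ is regular and $g$ is 1-Lipschitz, then $\ln\nu(e^{s(g-\nu(g))})\le s^2/(2M)$ for all real $s$. Consequently, for every probability measure $\mu$,
$$\operatorname{Var}_\nu(g)\le\frac1M,\qquad(\mu(g)-\nu(g))^2\le\frac2M\,\mathrm{KL}(\mu\|\nu). \tag{2}$$

2. *Prékopa's theorem* [20]. If $\nu$ is log-concave and $F$ is convex, then $t\mapsto\nu(F\le t)$ is log-concave.

3. *The variational formula* [12, 13]. Let $W$ be a standard Brownian motion in $\mathbb R^d$, and let $g:\mathbb R^d\to\mathbb R$ be Lipschitz. Then
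$$-\ln\mathbb E e^{-g(W_1)}=\inf_U\ \mathbb E\Big[g\Big(W_1+\int_0^1U_t\,dt\Big)+\frac12\int_0^1\|U_t\|^2dt\Big], \tag{3}$$
where $U$ ranges over square-integrable progressively measurable processes.

4. *Dudley's inequality* [21, Ch. 8]. For a 1-Lipschitz loss with $\ell(0,z)=0$, the empirical risk of $m$ examples satisfies
$$\mathbb E\sup_{\mathcal X}|\hat F-F|\le C_2\sqrt{d/m}. \tag{4}$$
Indeed, $\sqrt m(\hat F-F)$ has sub-Gaussian increments in the Euclidean metric, and the ball has an $s$-net of size at most $(3/s)^d$ for $s\le1$.

For a regular $\nu$ and $b\ge0$, let $\nu^b\propto e^{-bF}\nu$, which is also regular. Define
$$u_\nu(b)=-\ln\nu(e^{-bF}),\qquad v_\nu(b)=\operatorname{Var}_{\nu^b}(F)>0 .$$
Then $u_\nu'(b)=\nu^b(F)$ and $u_\nu''=-v_\nu$. Moreover, $-v_\nu'(b)$ is the third central moment of $F$ under $\nu^b$. Since $F$ has oscillation at most 2,
$$|v_\nu'|\le2v_\nu . \tag{5}$$
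Our measure of progress is
$$S_\nu(b)=2u_\nu(b)-u_\nu(2b)=\int_0^{2b}\min\{c,2b-c\}\,v_\nu(c)\,dc . \tag{6}$$
It is non-negative and non-decreasing in $b$. We drop the subscript when $\nu=\pi$. Thus $\varphi(\beta)=u(\beta)/\beta$ and $S(\beta)=2\beta\Delta(\beta)$.

**Lemma 1.** For every regular $\nu$ and $b>0$:

- (a) $\mathrm{KL}(\nu^b\|\nu)\le S_\nu(b)$ and $b^2v_\nu(b)\le e^{S_\nu(b)}-1$.
- (b) $v_\nu(b)\le(1/M+2/b^2)\,S_\nu(b)$.
- (c) $v_\nu'(b)\le C_0\,v_\nu(b)^{3/2}$.

*Proof.* (a) Let $r=d\nu^b/d\nu$, so that $S_\nu(b)=\ln\nu(r^2)$. Jensen's inequality gives $\nu^b(\ln r)\le\ln\nu^b(r)=S_\nu(b)$. Since $|\ln r|\le|r-1|/\sqrt r$,
$$b^2v_\nu(b)=\operatorname{Var}_{\nu^b}(\ln r)\le\nu(r\ln^2r)\le\nu((r-1)^2)=e^{S_\nu(b)}-1 .$$

(b) If $S_\nu(b)\le1$, use (a) and $e^s-1\le2s$ on $[0,1]$. Otherwise use $v_\nu(b)\le1/M$ from (2).

(c) Let $Y$ be $F$ standardized under $\nu^b$, and let $G$ be its distribution function. Chebyshev's inequality gives $G(-2)\le1/4$ and $G(2)\ge3/4$. Since $G$ is log-concave, $G(-t)\le3^{-(t-2)/4}$ for $t\ge2$. Therefore
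$$\frac{v_\nu'(b)}{v_\nu(b)^{3/2}}=-\mathbb E Y^3\le\int_0^\infty3t^2G(-t)\,dt\le C_0 .\qquad\square$$

### C.2 Decrements of the Free Energy

*Proof of Theorem 1.* By (6), $\Delta\ge0$. It remains to show that $S(2\beta)\le4(1+1/M)S(\beta)$.

Let $\delta=-\ln\gamma(\mathcal X)$. A Chernoff bound gives $\gamma(\mathcal X^c)\le2^{d/2}e^{-M/4}\le e^{-M/8}$, so $\delta\le2e^{-M/8}$. Put $\tau=\delta^{1/3}$. We fix $\kappa$ so large that, for every $M\ge\kappa$, we have $3\tau<1$, $C_0\tau<1$ and
$$\max\{(1-3\tau)^{-1},\ (1-C_0\tau)^{-2}\}\le1+1/M . \tag{7}$$

For $L\ge1$, let $F_L(x)=\min_{y\in\mathcal X}\{F(y)+L\|x-y\|\}$. This function is convex and Lipschitz on $\mathbb R^d$. It equals $F$ on $\mathcal X$, and increases to infinity outside $\mathcal X$ as $L\to\infty$. By (3),
$$-\frac1b\ln\gamma(e^{-bF_L})=\inf_U\ \mathbb E\left[F_L\Big(\frac{W_1+\int_0^1U_t\,dt}{\sqrt M}\Big)+\int_0^1\frac{\|U_t\|^2}{2b}\,dt\right].$$
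The expectation is jointly convex in $(U,b)$, so the infimum is convex in $b>0$. Letting $L\to\infty$ shows that $\varphi(b)+\delta/b$ is convex. Comparing its slopes on $[\beta,2\beta]$ and $[2\beta,4\beta]$ gives
$$\Delta(2\beta)+\frac{\delta}{4\beta}\le2\Delta(\beta)+\frac\delta\beta,\qquad\text{that is,}\qquad S(2\beta)\le4S(\beta)+3\delta .$$

If $S(2\beta)\ge\tau^2$, then $3\delta\le3\tau S(2\beta)$, and (7) finishes the proof.

Suppose that $S(2\beta)<\tau^2$. For $0<c\le2\beta$, Lemma 1(a) gives $c^2v(c)\le2\tau^2$. Lemma 1(c) gives $(v^{-1/2})'\ge-C_0/2$. Hence
$$v(2c)^{-1/2}\ge v(c)^{-1/2}-C_0c/2\ge(1-C_0\tau)\,v(c)^{-1/2}.$$
By (7), $v(2c)\le(1+1/M)v(c)$. A change of variables in (6) now yields
$$S(2\beta)=4\int_0^{2\beta}\min\{c,2\beta-c\}\,v(2c)\,dc\le4(1+1/M)S(\beta).\qquad\square$$

### C.3 Relative Tracking

**Lemma 2.** Let $\nu$ be regular, and let $\nu^+$ be its update (1) on a fresh example. For $b\ge\eta$,
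$$0\le\mathbb E\,u_{\nu^+}(b-\eta)+\eta\,\nu(F)-u_\nu(b)\le\eta^2\min\Big\{5,\ \Big(\frac3M+\frac2{b^2}\Big)S_\nu(b)\Big\}.$$

*Proof.* Put $b'=b-\eta$ and $Y=\nu^{b'}(\ell(\cdot,z))-\nu(\ell(\cdot,z))$. By (1),
$$u_{\nu^+}(b')=u_\nu(b')-\ln(1-\eta Y),\qquad \mathbb EY=u_\nu'(b')-\nu(F).$$
The middle expression in the lemma therefore equals
$$\big[u_\nu(b')+\eta u_\nu'(b')-u_\nu(b)\big]+\mathbb E\big[-\ln(1-\eta Y)-\eta Y\big].$$

The first bracket is $\int_{b'}^b(b-c)v_\nu(c)\,dc$. By (5) and $\eta\le1/4$, it lies in $[0,\eta^2v_\nu(b)]$. Since $|\eta Y|\le1/2$, the second term lies in $[0,\eta^2\,\mathbb EY^2]$.

The bound $5\eta^2$ follows from $v_\nu\le1$ and $|Y|\le2$. For the other bound, (2) and Lemma 1(a) give $Y^2\le2S_\nu(b')/M\le2S_\nu(b)/M$, and Lemma 1(b) bounds $v_\nu(b)$. $\square$

*Proof of Theorem 2.* Let $\eta=\beta/m$. For $c\ge t\eta$, define the accumulated error
$$g_t(c)=\mathbb E\,u_{\nu_t}(c-t\eta)+\eta\sum_{s<t}\mathbb E\,\nu_s(F)-u(c).$$
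Then $g_0=0$ and $g_m(\beta)=\beta\,[\rho(\beta,m)-\varphi(\beta)]$. Applying Lemma 2 conditionally at each step gives $0\le g_t(c)\le5t\eta^2$. This proves the lower bound and the first upper bound.

For the second upper bound, fix $t<m$ and put $j=m-t$ and $b=j\eta$. Take the second difference of $g_t$ at the points $\beta-b=t\eta$, $\beta$ and $\beta+b$. The sum over $s$ cancels, leaving
$$\mathbb E S_{\nu_t}(b)=\big[2u(\beta)-u(\beta-b)-u(\beta+b)\big]+2g_t(\beta)-g_t(\beta-b)-g_t(\beta+b).$$
The bracket is a convex function of $b$ that vanishes at $b=0$ and equals $S(\beta)$ at $b=\beta$. It is thus at most $(j/m)S(\beta)$. Since $g_t\ge0$,
$$\mathbb E S_{\nu_t}(b)\le\frac jm\,S(\beta)+2g_t(\beta).$$
With $\omega_j=3\eta^2/M+2/j^2$, Lemma 2 gives
$$g_{t+1}(\beta)\le(1+2\omega_j)\,g_t(\beta)+\omega_j\,\frac jm\,S(\beta).$$

Let $a=\beta^2/(Mm)\le1$. Then
$$\sum_{j=1}^m\omega_j\le3a+4\le7,\qquad \sum_{j=1}^m\omega_j\frac jm\le3a+\frac{2(1+\ln m)}m\le3a+\frac4{\sqrt m}.$$
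Iterating the recursion gives $g_m(\beta)\le e^{14}(3a+4/\sqrt m)\,S(\beta)$. Since $S(\beta)=2\beta\Delta(\beta)$, the theorem holds with $C_1=8e^{14}$. $\square$

### C.4 Diminishing Returns at the Optimal Rate

*Proof of Theorem 3.* Fix $P$, and let $\rho_k$ be the expected risk of stage $k$.

**Step 1: the target curve.** Let
$$f(\beta)=\beta(\varphi(\beta)-F^*)=-\ln\pi(e^{-\beta(F-F^*)}).$$
This function is non-decreasing and satisfies $0\le f(\beta)\le2\beta$.

Let $x^*$ minimize $F$. The map $x\mapsto(x+x^*)/2$ sends $\mathcal X$ into itself, has Jacobian $2^{-d}$, and reduces $F-F^*$ by at least half. The Lebesgue density of $\pi$ varies by a factor of at most $e^{M/2}$ on $\mathcal X$. Hence
$$f(2\beta)-f(\beta)\le d\ln2+M/2\le M . \tag{8}$$

For $k\ge1$, define
$$h_k=\min\{f(2^k),\,200M\},\qquad E_k=\frac{h_k}{2^k},\qquad\Gamma_k=E_k-E_{k+1}=\frac{2h_k-h_{k+1}}{2^{k+1}}.$$
Call $k$ *low* if $f(2^k)\le198M$, and *high* otherwise. Every $k\le p$ is low.

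If $k$ is low, (8) gives $E_j=\varphi(2^j)-F^*$ for $j\le k+2$. Thus $\Gamma_k=\Delta(2^k)$ and $\Gamma_{k+1}=\Delta(2^{k+1})$. If $k$ is high, then $\Gamma_k\ge98M/2^k$ and $0\le\Gamma_{k+1}\le50M/2^k$. Using Theorem 1 in the low case, we obtain for every $k\ge1$ that $\Gamma_k\ge0$ and
$$\Gamma_{k+1}\le2(1+1/M)\,\Gamma_k\le3\Gamma_k . \tag{9}$$

**Step 2: each stage follows the target.** We claim that
$$|\rho_k-F^*-E_k|\le\theta_k\Gamma_k\qquad(k\ge2). \tag{10}$$
For $k\le p$, this is Theorem 2.

Let $k>p$, and take $\beta,m,w$ as in Appendix A, so that $\eta=w/A$. Put
$$\xi=\rho(\beta,m)-\varphi(\beta),\qquad \xi'=\rho(2\beta,2m)-\varphi(2\beta).$$
Theorems 1 and 2 and the choice of $A$ give
$$0\le\xi\le\min\{w/2,\ \Delta(\beta)/100\},\qquad0\le\xi'\le\min\{w/2,\ 3\Delta(\beta)/100\}.$$
The rules $\mathrm{Avg}(\beta,m)$ and $\mathrm{Avg}(2\beta,2m)$ have the same step size. The early and late halves of the run therefore have expected risks
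$$\rho^{\rm early}=\varphi(\beta)+\xi,\qquad\rho^{\rm late}=2\varphi(2\beta)-\varphi(\beta)+2\xi'-\xi .$$
Let $q=\mathbb E\hat q$. Since $\hat q$ is independent of the run,
$$\rho_k=q\,\rho^{\rm early}+(1-q)\,\rho^{\rm late}.$$
Put $\bar e=\varphi(\beta)-F^*$. We have $|\hat e-\bar e|\le2\sup|\hat F-F|$, so (4) and $d\le M$ give $\mathbb E|\hat e-\bar e|\le w$.

Suppose that $k$ is low. The map $y\mapsto\min\{1,200w/y\}$ is $1/(200w)$-Lipschitz and equals 1 at $\bar e$. Hence $1-q\le1/200$. Also,
$$|\rho^{\rm late}-\rho^{\rm early}|=2\,|\Delta(\beta)+\xi-\xi'|\le3\Delta(\beta).$$
Therefore $|\rho_k-\varphi(\beta)|\le(1/100+3/200)\Delta(\beta)\le\Gamma_k/20$.

Suppose that $k$ is high. We have $\hat q\hat e=\min\{\hat e,200w\}$ and $E_k=\min\{\bar e,200w\}$. Thus $|\hat q\bar e-E_k|\le2|\hat e-\bar e|$, and so $|q\bar e-E_k|\le2w$. By (8),
$$0\le\rho^{\rm late}-F^*=\frac{f(2\beta)-f(\beta)}\beta+2\xi'-\xi\le2w .$$
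It follows that
$$|\rho_k-F^*-E_k|\le|q\bar e-E_k|+q\xi+(1-q)(\rho^{\rm late}-F^*)\le4w\le\Gamma_k/20 .$$
This proves (10).

**Step 3: consecutive decrements.** Let $D_k=\rho_k-\rho_{k+1}$. By (9) and (10),
$$(1-\alpha_k)\Gamma_k\le D_k\le(1+\alpha_k)\Gamma_k\qquad(k\ge2). \tag{11}$$
For the first two stages, (1) gives $D_0=v(0)/16$. Taylor's formula gives
$$\pi(F)-\varphi(b)=\frac1b\int_0^b(b-c)\,v(c)\,dc .$$
By (5), this exceeds $v(0)/16$ at $b=1$ and is at most $2e^8v(0)$ at $b=4$.

The first estimate gives $\rho_1\ge\varphi(1)\ge\varphi(2)=F^*+E_1$. Together with (10) for $k=2$, it shows that the lower bound in (11) also holds for $k=1$. The second estimate, together with $\rho_2\ge\varphi(4)$, gives $D_1\le2e^8v(0)=\lambda_0D_0$. Combining these facts with (9) and (11),
$$0\le D_{k+1}\le\lambda_kD_k\qquad(k\ge0). \tag{12}$$

**Step 4: the schedule.** We claim that
$$3m_{k+2}\le L_k\le C\,m_{k+2}. \tag{13}$$
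The lower bound follows by induction. For the upper bound, passing from $k$ to $k+1$ multiplies $L_k/m_{k+2}$ by $\max\{1,\lambda_km_{k+2}/m_{k+3}\}$.

- At $k=0$, this factor is at most $\lambda_0$.
- For $1\le k\le p-3$, it is $\lambda_k/2\le\exp(1/M+\alpha_{k+1}+2\alpha_k)$. The product of these factors is bounded, because $p/M\le1$ and $\sum_{j\le p}\theta_j\le1/100$.
- For all larger $k$, it is 1, because $m_{k+3}/m_{k+2}=4\ge\lambda_k$.

This proves (13).

The learner always has enough examples. Stage 1 is used only when $n\ge1$, and for $k\ge1$ we have $N_k\ge L_{k-1}\ge3m_{k+1}$.

**Step 5: shape and rate.** The curve $R_n$ is the restriction to the integers of the piecewise-linear function through the points $(N_k,\rho_k)$. Its slope on the $k$-th block is $-D_k/L_k$. By (12) and $L_{k+1}\ge\lambda_kL_k$, these slopes are non-positive and non-decreasing. Hence the learner has diminishing returns.

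Let $N_k\le n<N_{k+1}$. The block lengths at least double, so $n\le2L_k=O(m_{k+2})$. If $k\le p$, then $n=O(d)$, and the trivial bound $R_n-F^*\le2$ suffices. If $k>p$, then $n=O(4^k/M)$, and (10) gives
$$R_n-F^*\le\rho_k-F^*\le2E_k\le\frac{400M}{2^k}=O\Big(\sqrt{\frac Mn}\Big)=O\Big(\sqrt{\frac dn}\Big).$$
Finally, with $j=\lceil n/2\rceil$, convexity gives
$$R_n-R_{n+1}\le\frac{R_j-F^*}{n+1-j}=O(\sqrt d\,n^{-3/2}).\qquad\square$$

### C.5 Necessity of the Dimension

*Proof of Theorem 4.* Take examples $z=(a,b)$ with $\|a\|=1$ and $|b|\le1$, and let $\ell(x,z)=(\langle a,x\rangle-b)_+$.

For a unit vector $y$ and $\varepsilon\in[0,1]$, define $P_{y,\varepsilon}$ by
$$b=-1,\qquad a=\tfrac14sy+\tfrac{\sqrt{15}}4\zeta .$$
Here $s\in\{\pm1\}$ has mean $-\varepsilon$, and $\zeta$ is independent of $s$ and uniform on the unit sphere of $y^\perp$. The risk is $F(x)=1-\frac\varepsilon4\langle y,x\rangle$.

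First take $\varepsilon=0$ and $y$ uniform on the sphere. By rotation invariance, given $(a,s)$ we have $y=\frac14sa+\frac{\sqrt{15}}4\zeta'$, with $\zeta'$ uniform on the unit sphere of $a^\perp$. The output $\mathcal A_1$ depends only on $a$ and on internal randomness. The event $\langle y,\mathcal A_1\rangle>1/2$ forces $\langle\zeta',\mathcal A_1\rangle>1/4$.

On the unit sphere of $\mathbb R^{d-1}$, the cap where one coordinate exceeds $t$ has measure at most $e^{-(d-1)t^2/2}$ [22]. We can therefore fix $y$ such that $h(x)=(\langle y,x\rangle-1/2)_+$ satisfies
$$\mathbb E_{P_{y,0}}\,h(\mathcal A_1)\le e^{-(d-1)/32}.$$

Now mix $P_{y,0}$ with the point mass at $(y,1/2)$, giving the latter weight $t>0$. The risk becomes $1-t+th(x)$. Under this mixture, the assumption $R_n\le R_1$ reads $\mathbb Eh(\mathcal A_n)\le\mathbb Eh(\mathcal A_1)$. Letting $t\to0$ gives the same inequality under $P_{y,0}$. Hence the event $\mathcal E=\{\langle y,\mathcal A_n\rangle\ge3/4\}$ has probability at most $4e^{-(d-1)/32}$ under $P_{y,0}$.

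Take $\varepsilon^2=\min\{1,(d-1)/(64n)\}$. The likelihood ratio of $n$ examples from $P_{y,\varepsilon}$ against $P_{y,0}$ has second moment $(1+\varepsilon^2)^n$. By Cauchy–Schwarz,
$$\Pr\nolimits_{P_{y,\varepsilon}}(\mathcal E)^2\le4e^{n\varepsilon^2-(d-1)/32}\le4e^{-(d-1)/64}\le\tfrac14 .$$
Outside $\mathcal E$, the excess risk is at least $\varepsilon/16$. Therefore $R_n-F^*\ge\varepsilon/32\ge\frac1{300}\min\{1,\sqrt{d/n}\}$. $\square$

### C.6 Exponential Cost for Non-convex Losses

*Proof of Theorem 5.* By a volume argument, $\mathcal X$ contains $K=2^d$ points $x_1,\dots,x_K$ at mutual distance at least $1/2$. Let $b_i(x)=(1/4-\|x-x_i\|)_+$. These functions are positive on disjoint sets, so
$$\ell(x,z)=-\sum_iz_ib_i(x),\qquad z\in\{\pm1\}^K,$$
is 1-Lipschitz. Let $P_i$ be the uniform distribution conditioned on $z_i=1$. Its risk is $-b_i$, with minimum $-1/4$.

Let $G_n=\frac1K\sum_i\mathbb E_{P_i}b_i(\mathcal A_n)$. Diminishing returns make $G_n$ concave in $n$. Since $G_0\ge0$, we have $G_n\le nG_1$ for $n\ge1$.

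Each $P_i$ has density at most 2 with respect to the uniform distribution, and $\sum_ib_i\le1/4$. Hence $G_1\le1/(2K)$. The excess risk averaged over $i$ is $1/4-G_n\ge1/4-n/(2K)$. $\square$

### C.7 Diminishing Returns of All Orders

*Proof of Theorem 6.* Let $\mathcal A$ be the learner of Theorem 3, and let $a_j$ be its excess risk with $j$ examples. Let $J_n$ be a sum of $n$ independent steps taking the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, independent of the data. The new learner runs $\mathcal A_{|J_n|}$, which is possible because $|J_n|\le n$. Its excess risk is $\mathbb E\,a_{|J_n|}$.

We use the classical argument behind Pólya's criterion. The sequence $(a_j)$ is convex and decreases to zero. Summing twice gives
$$a_{|j|}=\sum_{m\ge1}(a_{m-1}-2a_m+a_{m+1})\,(m-|j|)_+ ,$$
with non-negative coefficients. By Fejér's identity,
$$(m-|j|)_+=\frac1{2\pi}\int_0^{2\pi}\cos(jt)\,\Big|\sum_{l=0}^{m-1}e^{ilt}\Big|^2dt .$$
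Thus $a_{|j|}=\int\cos(jt)\,\mu(dt)$ for a non-negative measure $\mu$ of mass $a_0$. Since $\mathbb E\cos(tJ_n)=\cos^{2n}(t/2)$,
$$\sum_{j=0}^k(-1)^j\binom kj\,\mathbb E\,a_{|J_{n+j}|}=\int\cos^{2n}(t/2)\,\sin^{2k}(t/2)\,\mu(dt)\ge0 .$$
For $k\ge1$ the constant $F^*$ cancels from this sum, which proves complete monotonicity.

For the rate, $\Pr(J_n=j)\le4^{-n}\binom{2n}n\le n^{-1/2}$. Splitting at $|J_n|=\sqrt n$ and using Theorem 3,
$$\mathbb E\,a_{|J_n|}\le\frac2{\sqrt n}+C\sqrt d\,\Big(\frac2{\sqrt n}\sum_{1\le j\le\sqrt n}j^{-1/2}+n^{-1/4}\Big)=O(\sqrt d\,n^{-1/4}).\qquad\square$$
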